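# How Many Bits Is a Mean Field? A Data-Rate Approach to Large-Population Games with Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field games make multi-agent learning scalable by summarizing a population through its state distribution. In the large state spaces that call for function approximation, the empirical distribution is nearly as long as the list of all agents' states. Without a stability assumption, it cannot be predicted in advance either. We determine how much a platform must tell its agents about the population. The answer is $\Theta(\Lambda)$ bits per step, where $\Lambda$ is the total Kullback–Leibler influence of the agents on each other's transitions. Under log-Lipschitz mean-field interaction, $\Lambda$ is bounded independently of the number of agents $N$ and of the state space. A broadcast of $3\Lambda$ bits per step predicts each Lipschitz statistic of the population to within $O(N^{-1/2})$ at all times, even with heterogeneous agents and chaotic dynamics. Under the same interaction condition, it supports an $O(\sqrt{T/N})$-equilibrium over horizon $T$ in which every agent solves a single-agent problem. The rate is optimal up to a constant factor. For homogeneous games we also give an explicit protocol, which corrects the usual mean-field update by $O(1)$ multiplicative-weights steps per period on average.

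## 1 Introduction

A serverless platform runs the functions of many tenants on shared machines. Each function may have its own reinforcement learning agent, whose decisions affect the latency and resources of the others. The platform's monitor sees the whole cluster. An agent sees its own function and whatever telemetry the platform publishes.

Mean-field games (MFGs) [11, 14] model this situation by letting a representative agent respond to the population's state distribution. Mao et al. [16] brought function approximation into this framework. Their natural actor-critic algorithm converges in the infinite-population game, under a contraction assumption, at a rate independent of the number of states. They then deployed it in a finite cluster, with an empirical average as the mean field.

This leaves a basic question open. When there are more states than agents, the empirical distribution hardly compresses the joint state. Stable dynamics can hide the difficulty, because the population's behavior can be computed in advance. Unstable dynamics can amplify fluctuations of size $N^{-1/2}$ to constant size in $O(\log N)$ steps, so that agents must observe the population. *Does a short summary of the population exist at all, and how short can it be?*

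**Contributions.** (1) We prove a data-rate theorem for Markov games with conditionally independent transitions. Telemetry of $3\Lambda$ bits per step keeps the population concentrated given the public record (Theorem 1). It requires no symmetry, contraction, monotonicity, mixing, or low-dimensional structure. (2) For homogeneous MFGs that interact through a function class $\Phi$, we give an explicit protocol with rate $O(\log|\Phi|)$ (Theorem 2). (3) Under log-Lipschitz interaction, both protocols reduce each agent's problem to a Markov decision process (MDP), and yield equilibria with error of order $\sqrt{T/N}$ (Theorem 3). (4) We show that $\Omega(\Lambda)$ bits per step can be necessary even for constant accuracy. Under total-variation continuity alone, $\Omega(N)$ bits can be necessary within $O(\log N)$ steps (Theorem 4).

**Related Work.** The closest finite-population results are those of Yardim, Goldman, and He [20]. They show that, under $\ell_1$-Lipschitz dynamics, an MFG policy may need exponentially many agents in the horizon to be an approximate equilibrium. Finite-agent learning guarantees assume stable dynamics [19] or approximate symmetry with monotonicity [21]. Non-asymptotic comparisons for heterogeneous differential games also use monotonicity [7]. Compared with [20], we assume a stronger form of continuity and allow a broadcast, and we obtain polynomial dependence on the horizon without stability.

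Makkar et al. [15] learn a low-dimensional representation of the mean field, assuming that one exists. Other work estimates the population by communication [5] or subsampling [2]. We prove that a low-rate summary exists, with a rate that does not grow as the accuracy improves with $N$. The result is a nonlinear, many-agent relative of the data-rate theorems of control [17].

Three ideas are borrowed. Austin [3, 4] used decrements of Han's dual total correlation [9] to decompose a fixed measure into concentrated pieces, and Lemma 2 is a version of his argument. The inner loop of Algorithm 2 adapts the private data-release method of Hardt, Ligett, and McSherry [10]. Finally, it is known that noisy public signals make individuals negligible [1, 12, 18], and random mean-field flows arise as limits of closed-loop equilibria [13]. Our contribution is to bound the information that the dynamics can create, and to turn that bound into an optimal rate for equilibrium play.

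## 2 Preliminaries

We consider a Markov game with $N$ agents, finite state and action spaces $\mathcal S$ and $\mathcal A$, and times $t=0,\dots,T-1$. The joint state is $X_t=(X_t^1,\dots,X_t^N)$, and the initial states are independent. If agent $i$ takes action $a$ at joint state $x$, it earns $r_t^i(x,a)\in[0,1]$. Its next state is drawn from $P_t^i(\cdot|x,a)$, independently of the other agents' draws.

All private feedback is part of an agent's state. Since $\mathcal S$ may be arbitrarily large, a state can also hold the memory of a learning algorithm. We write $x\sim_jx'$ if $x$ and $x'$ agree outside coordinate $j$. Logarithms are natural unless bits are specified, and $c,C$ denote positive absolute constants.

**Statistics.** A *statistic* is a function $f:\mathcal S^N\to\mathbb R$ with $|f(x)-f(x')|\le 1/N$ whenever $x\sim_jx'$. Examples are average utilization, the number of distinct container images divided by $N$, and any function of the empirical distribution that is 1-Lipschitz in total variation.

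**Total Influence.** Define
$$\Lambda=\sum_{i\ne j}\kappa_{ij},\qquad \kappa_{ij}=\max_{t,\,a,\,x\sim_jx'}\mathrm{KL}\big(P_t^i(\cdot|x,a)\,\|\,P_t^i(\cdot|x',a)\big).$$
An agent's dependence on its own state and action is unrestricted.

**Telemetry.** Before the agents act at time $t$, the platform broadcasts a finite string $Z_t$. Each symbol is drawn from a kernel that depends on $X_t$ and on all preceding symbols. A symbol whose kernel does not depend on $X_t$ is a *public coin*. The *cost* of a protocol, in bits, is
$$\mathbb E\sum_{\text{non-coin symbols}}\log_2\frac1{\mathbb P(\text{symbol}\mid\text{preceding symbols})}.$$
With shared randomness for the coins, a Shannon code attains this cost up to one extra bit per step.

A *policy* has the form $\pi_t^i(a|s,z)$, where $s$ is the agent's state and $z=Z_{\le t}$ is the transcript. Given $z$, a profile $\pi$ induces the kernels
$$K_t^i(\cdot|x)=\sum_a\pi_t^i(a|x^i,z)P_t^i(\cdot|x,a).$$

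**Equilibrium.** A good summary should leave agents with no reason to monitor the population themselves. An *$\ell$-probe* for agent $i$ is a kernel $M$ with countably many outputs such that $M(o|x)\le e^{\ell/N}M(o|x')$ whenever $x\sim_jx'$ and $j\ne i$. For example, any statistic plus Laplace noise of scale $1/\ell$, rounded to a grid, is an $\ell$-probe.

An *$\ell$-deviation* $\xi$ uses the agent's whole history and the transcript. At every step it may choose an $\ell$-probe and privately see its output before acting. The protocol stays fixed when an agent deviates. Let $J^i$ denote agent $i$'s expected reward averaged over the $T$ steps.

**Definition 1.** *The exploitability of a profile $\pi$ under a given protocol is*
$$\mathcal E_\ell(\pi)=\max_i\ \sup_{\ell\text{-deviations }\xi}\big[J^i(\xi,\pi^{-i})-J^i(\pi)\big].$$

**Mean-field Games with Function Approximation.** In a homogeneous MFG, agents share an initial law and have coefficients $r_t(s,a,\hat\mu_t)$ and $P_t(\cdot|s,a,\hat\mu_t)$, where $\hat\mu_t$ is the empirical distribution of $X_t$. Let $\Phi$ be a finite class of at least two functions $\mathcal S\to[-\frac12,\frac12]$, closed under negation. We write $\|\mu-\mu'\|_\Phi=\max_{\phi\in\Phi}\langle\phi,\mu-\mu'\rangle$.

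## 3 Telemetry Protocols for Large Populations

Our first protocol maintains the public posterior $\nu$ of the joint state. It looks for a statistic about which $\nu$ is uncertain and publishes a noisy comparison of that statistic with a threshold.

A *query* is a function $u$ such that $u/\sqrt N$ is a statistic. Its *answer* is a bit that equals one with probability $g(x)=\sigma(u(x))$, where $\sigma(y)=1/(1+e^{-y})$. Set
$$p=\mathbb E_\nu g,\qquad v=\mathbb E_\nu[g(1-g)],\qquad \varrho(\nu,u)=\frac{v}{p(1-p)}.$$
Thus $\varrho$ is the share of the answer's variance that comes from added noise. We call $u$ *sharp* if $\varrho(\nu,u)<1/32$. Among the queries with $\|u\|_\infty\le\sqrt N$, fix a finite subset $\mathcal U$ that is $1/10$-dense in the supremum norm.

---
**Algorithm 1:** Posterior Telemetry for General Games

1. **Input:** a profile $\pi$. Initialize $\nu$ to the law of $X_0$.
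2. **For** $t=0,\dots,T-1$:
   - **Selection:** By a public coin, draw from $\mathcal U\cup\{\text{stop}\}$. Give $u$ weight $(\frac1{32}-\varrho(\nu,u))_+$, and give stop weight $(\min_{u\in\mathcal U}\varrho(\nu,u)-\frac1{64})_+$.
   - **Measurement:** If a query is drawn, broadcast its answer at $X_t$, condition $\nu$ on the answer, and return to Selection.
   - **Prediction:** On stop, set $\nu_t\leftarrow\nu$, and then $\nu\leftarrow\sum_x\nu_t(x)\bigotimes_iK_t^i(\cdot|x)$.
---

The weights never all vanish. Selection is randomized to make the protocol continuous in $\pi$, which the equilibrium argument needs.

Algorithm 1 stores a distribution on $\mathcal S^N$. For homogeneous MFGs, a distribution on $\mathcal S$ suffices. Algorithm 2 runs the ordinary mean-field update and corrects it when some feature of the real population has drifted away. Its parameter $L\ge1$ is the Lipschitz constant in Assumption 2 below.

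---
**Algorithm 2:** Mean-Field Telemetry with Function Approximation

1. **Input:** a common policy $\pi$. Set $b=\log(2L|\Phi|)$ and $\eta=\sqrt{b/N}$. Initialize $\mu$ to the initial law.
2. **For** $t=0,\dots,T-1$:
   - **Selection:** Let $y_\phi=\eta N\langle\phi,\hat\mu_t-\mu\rangle$. Draw and broadcast an element of $\Phi\cup\{\text{stop}\}$. Give $\phi$ weight $e^{y_\phi-8b}$, and give stop weight $1$.
   - **Correction:** If $\phi$ is drawn, set $\mu\leftarrow\mu e^{\eta\phi}/\langle e^{\eta\phi},\mu\rangle$ and return to Selection.
   - **Mean-field update:** On stop, set $\mu_t\leftarrow\mu$, and then $\mu\leftarrow\sum_{s,a}\mu_t(s)\pi_t(a|s,Z_{\le t})P_t(\cdot|s,a,\mu_t)$.
---

Given $\hat\mu_t$, a round takes $O(|\Phi||\mathcal S|)$ operations. Every agent can reconstruct $\mu_t$ from the transcript, and no public coins are used.

## 4 Rate and Equilibrium Analysis

The proofs for this section are in Appendix B. Our potential function is the dual total correlation [9],
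$$D(X)=H(X)-\sum_jH(X^j|X^{-j}),$$
also written $D(\nu)$ when $X\sim\nu$. It is nonnegative by the chain rule, and it vanishes for product laws. The first lemma shows that it grows at most linearly, however unstable the dynamics are.

**Lemma 1.** *(Correlation growth). Let $X$ have any law and, given $X$, let $Y\sim\bigotimes_iK_t^i(\cdot|X)$. Then $D(Y)\le D(X)+\Lambda$.*

The second shows that a sharp query uses up potential in proportion to its cost. Let $h$ be the binary entropy.

**Lemma 2.** *(Correlation decrement). If $u$ is sharp for $\nu$, and $\nu'$ is the posterior after its answer, then $\mathbb ED(\nu')\le D(\nu)-h(p)/2$.*

A law with no sharp queries is concentrated (Lemma 6). This gives our main result.

**Theorem 1.** *(Data rate). Let the agents follow any profile $\pi$, and run Algorithm 1. The cost through time $t$ is at most $3\Lambda t$ bits. For every $t$, every transcript $z$ of positive probability, and every statistic $f$, there is a number $\bar f(z)$ such that*
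$$\mathbb P\Big(|f(X_t)-\bar f(z)|\ge \frac{w}{\sqrt N}\ \Big|\ Z_{\le t}=z\Big)\le4e^{-w/100}\qquad\text{for all }w\ge0.$$

One transcript serves all statistics, including nonlinear ones that were never queried. The accuracy has the same order as for independent agents and does not deteriorate with time.

For the remaining results, we require each individual influence to be small.

**Assumption 1.** *(Weak interaction). There is $L\ge1$ such that, whenever $x\sim_jx'$ and $j\ne i$,*
$$|r_t^i(x,a)-r_t^i(x',a)|\le L/N,\qquad P_t^i(s'|x,a)\le e^{L/N}P_t^i(s'|x',a).$$

**Assumption 2.** *(Interaction through $\Phi$). The game is a homogeneous MFG, and there is $L\ge1$ such that*
$$|r_t(s,a,\mu)-r_t(s,a,\mu')|\le L\|\mu-\mu'\|_\Phi,\qquad P_t(s'|s,a,\mu)\le e^{L\|\mu-\mu'\|_\Phi}P_t(s'|s,a,\mu').$$

Assumption 2 implies Assumption 1, and Assumption 1 gives $\Lambda\le L^2/2$ by Lemma 4. The transition conditions hold for softmax models with Lipschitz logits. They also hold for Lipschitz kernels whose population-dependent entries are bounded away from zero. The constant $L$ need not be small. When analyzing Algorithm 2, we take probes of the form $M(\cdot|s,\hat\mu_t)$ that satisfy the last inequality with $\ell$ in place of $L$.

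**Theorem 2.** *(Explicit protocol). Under Assumption 2 and any common policy, Algorithm 2 makes at most $50L^2T$ corrections in expectation. Its cost is $O(L^2T\log|\Phi|)$ bits, and*
$$\frac1T\sum_{t<T}\mathbb E\|\hat\mu_t-\mu_t\|_\Phi^2\le\frac{257\,b}{N}.$$

Both protocols supply public *forecasts* $\bar r$, $\bar P$, and $\bar M$ of agent $i$'s rewards, transitions, and probes at each own state $s$. Algorithm 1 averages the true quantities at $(s,x^{-i})$ over $x\sim\nu_t$. Algorithm 2 evaluates them at $(s,\mu_t)$.

The *representative MDP* of agent $i$ has state $(s,z)$ and reward $\bar r$. The component $s$ moves according to $\bar P$. Independently, the next message is drawn from its conditional law given $z$ under $\pi$. A deviation $\xi$ can be run in this MDP by simulating its probes with $\bar M$. Let $\bar J^i(\xi)$ be its average reward there. For Algorithm 1, put $b=1$.

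**Lemma 3.** *(Decoupling). Consider Algorithm 1 under Assumption 1, or Algorithm 2 under Assumption 2. For every input profile $\pi$, agent $i$, and $\ell$-deviation $\xi$,*
$$|J^i(\xi,\pi^{-i})-\bar J^i(\xi)|\le C(L+\ell)\sqrt{bT/N}.$$

**Theorem 3.** *(Equilibrium). In either setting of Lemma 3, there is a profile $\pi^\star$ in which every policy is optimal for its representative MDP. For all $\ell\ge0$,*
$$\mathcal E_\ell(\pi^\star)\le C(L+\ell)\sqrt{bT/N}.$$
*For Algorithm 2, all agents use the same policy.*

Thus $3\Lambda\le\frac32L^2$ bits per step support an $\varepsilon$-equilibrium once $N\ge C(L+\ell)^2T/\varepsilon^2$. The required population is linear in the horizon and independent of $|\mathcal S|$ and $|\mathcal A|$. An agent gains little even from privately measuring a statistic of its choice at every step, provided that the measurement noise is much larger than $\sqrt{T/N}$.

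## 5 Lower Bounds

The following bounds allow public coins, protocols that see the entire state history, and probe-free policies with arbitrary memory. The proofs are in Appendix C.

**Theorem 4.** *There are absolute constants $c,C,\ell_0>0$ with the following properties.*

*(a) Let $1\le d\le N/2$ and $\log_2N\le T\le N/512$. There is a game satisfying Assumption 1, with $\Lambda\le Cd$ and $L\le Cd$, in which every profile and protocol of cost at most $cdT$ have $\mathcal E_{\ell_0}\ge c$.*

*(b) Let $N$ be even and $T\ge C\log N$. There is a game in which one agent changes another's reward, and its transition law in total variation, by at most $2/N$, yet every profile and protocol of cost at most $cN$ have $\mathcal E_{\ell_0}\ge c$.*

For large $N$, part (a) and Theorem 3 locate the required rate up to a constant factor. Above it, exploitability vanishes as $N$ grows. Below it, exploitability can remain constant. Part (b) shows that the usual $\ell_1$-Lipschitz condition cannot replace our information-theoretic one.

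Both games have $n=N-d$ *workers* and $d$ *guessers*. Workers earn nothing and their actions have no effect. Guesser $k$ has a constant state, chooses $a\in\{\pm1\}$, and earns $(1+ay_t^k)/2$, where $y_t^k\in[-1,1]$ is an average over the workers.

### 5.1 A Chaotic Population

Let $\Omega$ be the group of $2^{T+3}$-th roots of unity. A worker's state lies in $\Omega^d$ and is initially uniform. Let $m_t^k$ be the workers' average in coordinate $k$, and set $y_t^k=\operatorname{Re}m_t^k$. Each worker redraws each coordinate independently, choosing $\zeta$ in coordinate $k$ with probability
$$\frac{1+\operatorname{Re}\big(\bar\zeta F(m_t^k)\big)}{|\Omega|},\qquad F(m)=\min\{\tfrac12,20|m|\}\frac{m^2}{|m|^2},\quad F(0)=0.$$
The workers synchronize, and their common phase then approximately doubles at each step. Each synchronized coordinate produces one fresh payoff-relevant bit per step.

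### 5.2 A Population That Copies

Take $d=n=N/2$. One worker starts with a uniformly random name in $\{\pm1\}^d$, and the others start at $0\in\mathbb R^d$. A worker at $0$ copies the state of a uniformly chosen worker, and a named worker keeps its name. Let $y_t^k$ be the workers' average in coordinate $k$. The name spreads in $O(\log N)$ steps, after which all its bits matter.

## 6 Concluding Remarks

A weakly interacting population creates macroscopic information at a bounded rate, however large its state space is. Broadcasting at that rate restores the single-agent reduction on which mean-field learning relies, without contraction or monotonicity.

The results have three limitations. The protocols use the model and the policy profile. Theorem 3 proves existence and gives no efficient method to compute the equilibrium, whose policies may use the whole transcript. It also does not cover a deviator who reads the exact joint state. Learning the telemetry together with the policies is a natural next problem.

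## References

[1] N. Al-Najjar and R. Smorodinsky. Large nonanonymous repeated games. *Games and Economic Behavior*, 2001.

[2] E. Anand and I. Karmarkar. Learning approximate Nash equilibria in cooperative multi-agent reinforcement learning via mean-field subsampling. arXiv:2603.03759, 2026.

[3] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.

[4] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

[5] P. Benjamin and A. Abate. Networked communication for mean-field games with function approximation and empirical mean-field estimation. arXiv:2408.11607, 2024.

[6] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[7] M. Cirant, J. Jackson, and D. F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526, 2025.

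[8] I. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. AMS*, 1952.

[9] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

[10] M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.

[11] M. Huang, R. Malhamé, and P. Caines. Large population stochastic dynamic games. *Communications in Information and Systems*, 2006.

[12] E. Kalai and E. Shmaya. Large strategic dynamic interactions. *Journal of Economic Theory*, 2018.

[13] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Annals of Applied Probability*, 2020.

[14] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2007.

[15] A. Makkar, B. Unger, J. Kwon, M. Laurière, E. Vinitsky, and Y. Efroni. Towards scaling reinforcement learning to massive populations: Learning mean-field representations. arXiv:2609.02928, 2026.

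[16] W. Mao, H. Qiu, C. Wang, H. Franke, Z. Kalbarczyk, R. Iyer, and T. Başar. A mean-field game approach to cloud resource management with function approximation. *NeurIPS*, 2022.

[17] G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.

[18] M. Pai, A. Roth, and J. Ullman. An antifolk theorem for large repeated games. *ACM Trans. Economics and Computation*, 2016.

[19] B. Yardim, S. Cayci, M. Geist, and N. He. Policy mirror ascent for efficient and independent learning in mean field games. *ICML*, 2023.

[20] B. Yardim, A. Goldman, and N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.

[21] B. Yardim and N. He. Exploiting approximate symmetry for efficient multi-agent reinforcement learning. arXiv:2408.15173, 2024.

# Supplementary Materials

## A Technical Lemmas

**Lemma 4.** *(See [6]). If two distributions satisfy $e^{-\epsilon}q\le p\le e^\epsilon q$, then $\mathrm{KL}(p\|q)\le\epsilon^2/2$.*

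*Proof.* Let $Y=\log(p/q)\in[-\epsilon,\epsilon]$. Hoeffding's lemma gives $1=\mathbb E_pe^{-Y}\le\exp(-\mathbb E_pY+\epsilon^2/2)$. ∎

**Lemma 5.** *For any query and any $x\sim_jx'$,*
$$\mathrm{KL}\big(\mathrm{Ber}(g(x))\,\|\,\mathrm{Ber}(g(x'))\big)\le g(x)(1-g(x))/N.$$

*Proof.* Let $\psi(y)=\log(1+e^y)$, $y=u(x)$, and $\delta=u(x')-u(x)$, so that $|\delta|\le N^{-1/2}\le1$. The divergence equals $\psi(y+\delta)-\psi(y)-\delta\psi'(y)$. Since $|\psi'''|\le\psi''$, we have $\psi''(y+w)\le e^{|w|}\psi''(y)$. The divergence is therefore at most $(e^{|\delta|}-1-|\delta|)\psi''(y)\le\delta^2\psi''(y)$. Finally, $\psi''=\sigma(1-\sigma)$. ∎

**Lemma 6.** *Suppose $\varrho(\nu,u)>1/64$ for all $u\in\mathcal U$. Then every statistic $f$ has a center $\bar f$ with $\nu(|f-\bar f|\ge w/\sqrt N)\le4e^{-w/100}$ for all $w\ge0$.*

*Proof.* We first show that $\varrho(\nu,u)\ge1/100$ for every query. A query oscillates by at most $\sqrt N$, so if $\|u\|_\infty>\sqrt N$ it has constant sign. Then $g\ge1/2$ everywhere or $g\le1/2$ everywhere, and in either case $\varrho\ge1/2$. Otherwise $u$ is within $1/10$ of a member of $\mathcal U$. Passing to that member changes both $g$ and $1-g$ by factors of at most $e^{1/10}$. Hence $\varrho(\nu,u)\ge e^{-2/5}/64>1/100$.

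Let $G(y)=\mathbb E_\nu\sigma(\sqrt Nf-y)$, and choose $y_0$ with $G(y_0)=1/2$. Applied to the queries $\sqrt Nf-y$, the bound above says $-G'\ge G(1-G)/100$. So $\log\frac G{1-G}$ decreases at rate at least $1/100$, and $G(y_0+w)\le e^{-w/100}$. It follows that
$$\nu(\sqrt Nf\ge y_0+w)\le2G(y_0+w)\le2e^{-w/100}.$$
The lower tail is symmetric. Take $\bar f=y_0/\sqrt N$. ∎

**Lemma 7.** *Let $B=(B_1,\dots,B_m)$ be independent uniform signs. Suppose each is guessed from $Z$ and independent randomness. At most $6I(B;Z)$ guesses have error probability at most $1/4$, where $I$ is measured in bits.*

*Proof.* Independence gives $\sum_jI(B_j;Z)\le I(B;Z)$. By Fano's inequality, each such guess requires $I(B_j;Z)\ge1-h(1/4)/\log2>1/6$. ∎

## B Proofs for Section 4

We use the following standard bound. If $W$ is drawn from a kernel $R(\cdot|X)$, then for any fixed $s\in\mathcal S$,
$$I(X^j;W|X^{-j})\le\mathbb E\,\mathrm{KL}\big(R(\cdot|X)\,\|\,R(\cdot|s,X^{-j})\big).\tag{1}$$

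### B.1 Proof for Lemma 1

Let $V^j=(X^j,Y^j)$. Conditional independence gives
$$H(V)=H(X)+\sum_jH(Y^j|X),\qquad H(V^j|V^{-j})=H(X^j|X^{-j},Y^{-j})+H(Y^j|X).$$
The terms $H(Y^j|X)$ cancel in $D(V)$, leaving
$$D(V)=D(X)+\sum_jI(X^j;Y^{-j}|X^{-j}).$$
For $i\ne j$, agent $i$'s action distribution does not depend on $x^j$. By (1), additivity of KL over products, and its convexity, the $j$-th term is at most $\sum_{i\ne j}\kappa_{ij}$. Thus $D(V)\le D(X)+\Lambda$.

For any $i$, we can also write
$$D(V)=H(V^{-i})-\sum_{j\ne i}H(V^j|V^{-j}).$$
Here $V^i$ appears only in the conditioning, so replacing it by a function of itself cannot increase $D$. Replacing each $V^i$ by $Y^i$ in turn gives $D(Y)\le D(V)$. ∎

### B.2 Proof for Lemma 2

Let $W$ be the answer. By the definition of $D$, (1), and Lemma 5,
$$D(\nu)-\mathbb ED(\nu')=I(X;W)-\sum_jI(X^j;W|X^{-j})\ge h(p)-\mathbb Eh(g)-v.$$
Put $p_*=\min\{p,1-p\}$. We use $h(p)\ge2p(1-p)\ge p_*$ and $y\log(1/y)\le h(y)\le y\log(e/y)$. Sharpness gives
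$$v\le h(p)/64,\qquad 2v\le p_*/16.\tag{2}$$
Since $\min\{g,1-g\}\le2g(1-g)\le1/2$, the symmetry and concavity of $h$ yield
$$\mathbb Eh(g)\le h(2v)\le\frac{p_*}{16}\Big(\log\frac1{p_*}+1+\log16\Big)\le\frac{2+\log16}{16}h(p)\le0.3\,h(p).$$
The decrement is at least $(0.7-1/64)h(p)\ge h(p)/2$. ∎

### B.3 Proof for Theorem 1

By induction, $\nu$ is always the conditional law of the current joint state given all symbols so far. Only sharp queries are selected.

Every query in $\mathcal U$ has $h(p)\ge h_0:=h(\sigma(-\sqrt N))>0$, and $0\le D\le N\log|\mathcal S|$. By Lemma 2, the expected number of rounds in a step is bounded uniformly in $\nu$ when $X\sim\nu$. In particular, for some fixed $m$ the loop stops within $m$ rounds with probability at least $1/2$.

The loop also terminates off the path of play. Every answer has probability at least $\sigma(-\sqrt N)$ at every joint state. So from any $\nu$ and any true state, it stops within $m$ rounds with probability at least $\sigma(-\sqrt N)^m/2$.

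Initially $D=0$, and each prediction adds at most $\Lambda$ by Lemma 1. Summing Lemma 2, with optional stopping for the bounded potential, gives
$$\mathbb E\sum_{\text{queries through time }t}h(p)\le2\Lambda t.\tag{3}$$
The cost is therefore at most $2\Lambda t/\log2\le3\Lambda t$ bits. The loop can stop only when the hypothesis of Lemma 6 holds, which proves the tail bound. ∎

### B.4 Proof for Theorem 2

The stopping probability in a round is bounded below, so the expected number $k$ of corrections is finite. The expected number of rounds is $k+T$.

**A coding inequality.** Write $K_t(\cdot|s,\mu)=\sum_a\pi_t(a|s,Z_{\le t})P_t(\cdot|s,a,\mu)$. For a complete transcript $z$, build a law $q_z$ on single-agent paths as follows. Start from the initial law. At a correction $\phi$ at time $t$, multiply by $e^{\eta\phi(s_t)}/\langle e^{\eta\phi},\mu\rangle$. At a mean-field update, extend the path by $K_t(\cdot|s_t,\mu_t)$. By induction, this is a probability law whose latest marginal is the current $\mu$.

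If $z$ contains $m$ corrections, let $w(z)=2^{-T}(2|\Phi|)^{-m}$. Then $w(z)q_z^{\otimes N}(x)$ is a probability law on joint paths and transcripts. By Gibbs' inequality,
$$\mathbb E\log\frac{w(Z)q_Z^{\otimes N}(X)}{\mathbb P(X,Z)}\le0.$$
We expand this logarithm. By Hoeffding's lemma, a correction $\phi$ contributes
$$\eta N\langle\phi,\hat\mu_t\rangle-N\log\langle e^{\eta\phi},\mu\rangle\ge y_\phi-b/8.$$
Let $Y_t=\eta N\|\hat\mu_t-\mu_t\|_\Phi$. By Assumption 2 and Lemma 4, the transitions at time $t$ contribute at least $-L^2\mathbb EY_t^2/(2b)$ in expectation. The symbol probabilities in the denominator contribute nonnegative terms. Hence
$$\mathbb E\sum_{\text{corrections}}(y_\phi-b/8)\le\frac{L^2}{2b}\sum_t\mathbb EY_t^2+T\log2+bk.\tag{4}$$

**Errors at stopping are small.** In a round with $y=\max_\phi y_\phi$, stop has probability at most $e^{8b-y}$. For $y\ge16b$, we have $y^2e^{8b-y}\le256b^2e^{-8b}$. Summing over rounds,
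$$\sum_t\mathbb EY_t^2\le256b^2\big(T+e^{-8b}(k+T)\big).\tag{5}$$

**Corrections have large scores.** A given $\phi$ is drawn with probability at most $e^{y_\phi-8b}$. Note that $e^b\ge\max\{4L,|\Phi|\}$. So the expected shortfall $(4b-y_\phi)_+$ in a round is at most $|\Phi|e^{-4b}\le1/64$. The left side of (4) is thus at least $\frac{31}8bk-\frac1{64}(k+T)$.

Substitute these bounds in (4) and divide by $b\ge\log4$. Using $128L^2e^{-8b}\le1/512$, we obtain
$$\Big(\frac{23}8-\frac1{64}-\frac1{512}\Big)k\le129L^2T.$$
Therefore $k\le50L^2T$. The accuracy bound follows from (5), since $\|\hat\mu_t-\mu_t\|_\Phi^2=Y_t^2/(bN)$. The cost is at most $\mathbb E\log_2(1/w(Z))=T+k\log_2(2|\Phi|)$. ∎

### B.5 Proof for Lemma 3

We may assume $L+\ell\le c\sqrt N$, since otherwise the claim is trivial. Let $S_t$ be the deviator's state. Let $X_t$ consist of the other agents' states together with a *ghost* in coordinate $i$, and put $\tilde X_t=(S_t,X_t^{-i})$. The ghost starts from an independent copy of $S_0$ and moves by $K_t^i(\cdot|X_t)$. We compare two laws, under both of which the deviator follows $\xi$.

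- Under $\mathbb P$, the telemetry, the other agents' transitions, and the deviator's probes and transitions are evaluated at $\tilde X_t$. The ghost has no effect, so this is the true game.
- Under $\mathbb Q$, the telemetry and the other agents' transitions are evaluated at $X_t$. The deviator's probes and transitions use the forecasts $\bar M$ and $\bar P$.

Under $\mathbb Q$, the pair $(X,Z)$ has its law under $\pi$, and the deviator runs in the representative MDP. Given $Z_{\le t}$, the deviator's history is independent of $X_t$. The chain rule splits $\mathrm{KL}(\mathbb Q\|\mathbb P)$ into three parts.

**Other agents.** Since $X_t\sim_i\tilde X_t$, Lemma 4 bounds each transition's contribution by $L^2/(2N^2)$. The total is at most $L^2T/(2N)$.

**Telemetry.** In Algorithm 1, coins contribute nothing. By Lemma 5, an answer contributes at most $v/N$ given the preceding symbols. By (2) and (3), the total is at most $\Lambda T/(32N)\le L^2T/N$.

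In Algorithm 2, one agent changes each score by at most $\eta$, and each symbol probability by a factor of at most $e^{2\eta}$. Lemma 4 and Theorem 2 bound the total by $2\eta^2(k+T)\le102bL^2T/N$.

**The deviator.** Fix its state $s$. Let $M$ be its chosen probe, with $\lambda=\ell$, or its transition kernel for the chosen action, with $\lambda=L$. A probe with $\lambda=0$ contributes nothing.

For Algorithm 1, the support of $M(\cdot|s,x^{-i})$ does not depend on $x^{-i}$. For each $o$ in that support, $f_o(x)=\lambda^{-1}\log M(o|s,x^{-i})$ is a statistic. With expectations under $\nu_t$,
$$\mathbb E\,\mathrm{KL}\big(\bar M\,\|\,M(\cdot|s,X_t^{-i})\big)=\sum_o\bar M(o)\log\mathbb Ee^{\lambda(f_o-\mathbb Ef_o)}\le\frac{C\lambda^2}N.$$
The last step is the standard moment generating function bound for the exponential tails of Theorem 1, valid because $\lambda\le c\sqrt N$.

For Algorithm 2, Lemma 4 bounds the divergence by $\frac{\lambda^2}2(\|\hat\mu_t-\mu_t\|_\Phi+1/N)^2$, where $\hat\mu_t$ is the empirical distribution of $X_t$. By Theorem 2, its expected sum over time is at most $C\lambda^2bT/N$.

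Altogether, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C(L+\ell)^2bT/N$. The deviator's average true reward lies in $[0,1]$. By Pinsker's inequality, its expectations under the two laws differ by at most $C(L+\ell)\sqrt{bT/N}$. Under $\mathbb Q$, replacing the true rewards by $\bar r$ changes the expectation by at most $CL\sqrt{b/N}$, by Theorem 1 or Theorem 2. The result is $\bar J^i(\xi)$. ∎

### B.6 Proof for Theorem 3

We use the Kakutani–Fan–Glicksberg theorem [8]: a closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

There are countably many well-formed transcripts. The set of profiles is thus a countable product of simplices, which is compact, convex, and metrizable. For Algorithm 2 we restrict to common policies.

Fix a transcript prefix. Every non-coin symbol has positive probability at every joint state, so the posterior and the forecasts are continuous in $\pi$. For Algorithm 1, the Bayes updates define them even after a coin outcome of probability zero. The conditional probability of each next symbol is also continuous in $\pi$. Messages end almost surely, so Scheffé's lemma shows that the conditional law of the next message is continuous in total variation.

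The optimal action values of the representative MDP satisfy $Q_T^i=0$ and
$$Q_t^i(s,a,z)=\bar r_t^i(s,a,z)+\sum_{s',z'}\bar P_t^i(s'|s,a,z)\,\mathbb P_\pi(z'|z)\max_{a'}Q_{t+1}^i(s',a',zz').$$
They are bounded by $T$, so backward induction shows that each is continuous in $\pi$.

Map $\pi$ to the set of profiles supported on maximizers of these values at every $(i,t,s,z)$. This correspondence has nonempty convex values and a closed graph. Let $\pi^\star$ be a fixed point.

In the representative MDP, probes are simulated from $(s,z)$, so every deviation is a randomized history-dependent policy. Hence $\bar J^i(\xi)\le\bar J^i(\pi^{\star i})$. Applying Lemma 3 to both $\xi$ and $\pi^{\star i}$ completes the proof. ∎

## C Proof for Theorem 4

In both games, the state path $X$ is unaffected by actions and messages. Expand $\mathbb E\log_2[\mathbb P(Z|X)/\mathbb P(Z)]$ symbol by symbol. Coins contribute zero and the other numerators are at most one, so
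$$I(X;Z)\le\text{cost}.\tag{6}$$

Define a guesser's *loss* as $(|y|-ay)/2$, where $y$ is its current signal. One worker changes $y$ by at most $4/N$. Thus the kernel that outputs $o\in\{\pm1\}$ with probability $\sigma(\beta oy)$ is a $4\beta$-probe. Playing $a=o$ has expected loss $|y|\sigma(-\beta|y|)\le1/\beta$.

It therefore suffices to show that some guesser's average loss under the given profile is at least an absolute constant $c_0$. With $\beta=2/c_0$, that guesser gains $c_0/2$ by deviating.

### C.1 Part (a)

The map $F$ is 40-Lipschitz, and $1+\operatorname{Re}(\bar\zeta F)\ge1/2$. One worker therefore changes the log-probabilities in each coordinate by at most $320/N$. Assumption 1 holds with $L=320d$. By Lemma 4 and independence of the coordinates, $\Lambda\le320^2d/2$.

**Synchronization.** Fix a coordinate and drop its index. Initially $\mathbb E|m_0|^2=1/n$ and $\mathbb E|m_0|^4\le2/n^2$. The Paley–Zygmund inequality gives $\mathbb P(|m_0|\ge1/(2\sqrt n))\ge1/4$.

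Given the past, $m_{t+1}$ has mean $F(m_t)/2$ and variance at most $1/n$. Put $a_t=\min\{1/8,2^{t-1}/\sqrt n\}$ and $a_t'=\min\{1/8,5a_t\}$, so that $a_t'\ge a_{t+1}$. If $|m_t|\ge a_t$, the mean has modulus at least $2a_t'$. By Chebyshev's inequality, $|m_{t+1}|<a_{t+1}$ then has probability at most
$$\frac1{n(a_t')^2}\le\frac{64}n+\frac{4^{1-t}}{25}.$$
These bounds sum to less than $1/2$, because $T\le n/256$.

Call a coordinate *live* if $|m_t|\ge1/8$ for all $T/2\le t<T$. Since $T\ge\log_2N$, each coordinate is live with probability at least $1/8$. The expected number of pairs $(k,t)$ with $k$ live and $t\ge T/2$ is thus at least $dT/24$.

**Fresh bits.** For $\omega\in\Omega$, we have $F(\omega m)=\omega^2F(m)$. So multiplying all time-$t$ states in a coordinate by $\omega^{2^t}$, simultaneously for all $t$, preserves the law of the path. We may therefore generate $X$ from a path $X'$ with the same law by applying an independent uniform $\omega_k$ in each coordinate. Condition on $X'$, which determines the live coordinates.

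For a live pair, let $B_t^k=1$ if $\arg m_t^k\in(-\pi/2,\pi/2]$, and let $B_t^k=-1$ otherwise. Given $\omega_k^{2^{t+1}}$, the value $\omega_k^{2^t}$ is uniform on two opposite points. Working backward in time, the $B_t^k$ are independent uniform signs.

Moreover, $\omega_k^{2^t}$ is uniform on a subgroup whose order is a multiple of 16. So with probability at least $7/8$, the argument of $m_t^k$ is at distance at least $\pi/16$ from $\pm\pi/2$. In that case $|y_t^k|\ge\frac18\sin(\pi/16)$.

**Loss.** By (6), $I(B;Z|X')\le I(X;Z)\le\text{cost}$. Suppose the cost is at most $dT/288$, and apply Lemma 7 conditionally on $X'$. In expectation, at least $dT/24-dT/48=dT/48$ live pairs have conditional error probability above $1/4$. Each such pair has expected loss at least $(\frac14-\frac18)\cdot\frac18\sin(\pi/16)$. Some guesser therefore has average loss at least $\sin(\pi/16)/3072$. ∎

### C.2 Part (b)

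One worker changes another worker's transition law by at most $1/n=2/N$ in total variation. It changes a guesser's reward by at most the same amount.

If $1\le m<n$ workers have the name, the number that acquire it next is binomial with mean $m(n-m)/n\ge\frac12\min\{m,n-m\}$. By the Paley–Zygmund inequality, at least $\frac14\min\{m,n-m\}$ acquire it with probability at least $1/12$. After $O(\log n)$ such steps every worker has the name, so the expected spreading time is $O(\log n)$. For $T\ge C\log N$, spreading is complete by time $T/2$ with probability at least $1/2$.

Condition on the workers' random choices of whom to copy. These are independent of the name and determine whether spreading is complete. On that event, $y_t^k$ is the name's $k$-th sign for all $t\ge T/2$.

Suppose the cost is at most $d/24$. By (6) and Lemma 7, at each $t\ge T/2$ the expected number of guessers whose conditional error probability exceeds $1/4$ on that event is at least $d/2-d/4=d/4$. Each error has loss one, and at least $T/3$ times satisfy $t\ge T/2$. Some guesser therefore has average loss at least $1/48$. ∎
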